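# Loss in Efficiency for Set-Valued Observations: A Product Law and the Exact Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $L$ independent systems repeatedly reports a noisy value of its parameter, and the reports reach an analyst as unordered sets. By what factor does this anonymization inflate the asymptotic variance of the best estimator? We give two answers for scalar parameters in Gaussian noise. First, for every $L$ and every configuration, the Cramér–Rao bound lies between two products with one explicit factor for each competing system. The constants do not depend on $L$, and the products differ by essentially 3 dB in noise level. Second, when the parameters are at least $\Delta$ noise standard deviations apart, the worst-case loss over a long interval is $\exp\{(\kappa+o(1))/\Delta\}$. We identify $\kappa$ by a variational formula and prove that $4.63<\kappa<5.2$. The symmetric polynomial estimator has exponent $2\pi$, so it is exponentially inefficient. However, when its inputs are first passed through a scalar nonlinearity, the same product construction captures the Fisher information up to subexponential factors.

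## I. Introduction

Unlabeled measurements can be processed without ever assigning them to their sources. Krishnamurthy [1] does this by treating the measurements as the factors of a polynomial, averaging its coefficients over time, and factoring the result. That paper asks how much variance anonymization adds, and evaluates the increase for its own algorithm with two systems. How much of the increase is unavoidable, and how does it behave with many systems?

We consider the model

$$y_j(k)=\theta_j+v_j(k),\qquad j\in[L]=\{1,\dots,L\},\quad k=1,2,\dots \tag{1}$$

The $v_j(k)$ are iid standard normal and the $\theta_j\in\mathbb R$ are distinct. At time $k$ the analyst receives only the set $\{y_1(k),\dots,y_L(k)\}$. Let $I$ be the Fisher information matrix of one such set, and define

$$V_l=[I^{-1}]_{ll},\qquad d_j=\theta_j-\theta_l . \tag{2}$$

*Aim.* With labels, the Cramér–Rao bound for $\theta_l$ is 1 per observation. So $V_l$ is the loss in efficiency that no regular estimator can avoid. Our aim is to determine it, although the likelihood is a sum over $L!$ permutations.

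*Remarks.* (i) For noise variance $\sigma^2$, measure all distances in units of $\sigma$.

(ii) The model in [1] has outputs $\psi(k)\theta_j+v_j(k)$ with a known input $\psi$. An input $\psi=\pm1$ is equivalent to (1). Any input with $|\psi|\le1$ can be simulated from (1) by scaling and adding noise, so our lower bounds cover these inputs too.

(iii) As in the closed-form efficiency calculation of [1], the parameters are scalar.

### Earlier Work. Information in Unlabeled Observations

Symmetric measurement equations are due to Kamen [2], and Daum [3] used them to formulate a Cramér–Rao bound for multi-target tracking. Information loss from clutter is studied in [4]. Houssineau, Singh and Jasra [5] characterize when unknown association strictly reduces the Fisher information, and quantify the reduction in special cases, for parameters shared by all targets.

Han and Niles-Weed [6] and Liang and Han [7] bound the divergence between a randomly permuted sample and its iid approximation. The loss $V_l$ depends instead on exponentially small eigenvalues of $I$, which those bounds do not address.

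Products of separations appear in the local minimax rates of Hundrieser et al. [8] for uniform mixtures, with constants that depend on the number of components. For binary outputs, estimating the parameters to accuracy $\varepsilon$ needs $2^{\Omega(1/\varepsilon)}$ samples [9]. To our knowledge, neither a configuration-wise law uniform in $L$ nor an exact exponent was previously available for (1).

### A. Main Idea. Symmetric Transforms after a Nonlinearity

Take $L=3$. The estimator in [1] works because $(y_1-x)(y_2-x)(y_3-x)$ has mean $(\theta_1-x)(\theta_2-x)(\theta_3-x)$. More generally, for a function $f$ and $F(u)=\mathbb E f(u+v)$,

$$\mathbb E\prod_j f(y_j-x)=\prod_jF(\theta_j-x). \tag{3}$$

If $F(0)=0$, this vanishes at each parameter. The second moment factorizes too, so every competing system multiplies the variance of the estimated zero by its own factor.

For $f=\operatorname{sgn}$, the statistic is the *parity of the number of outputs below $x$*. It is a value of the generating polynomial of that count, whose roots Lamy [10] uses to identify anonymous bidders. A system at distance $d$ now contributes a factor at most $(1-e^{-d^2/2})^{-1}$.

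The harder part is to show that no other statistic avoids these factors. If $F(z)=0$, we may replace $F(\theta_j)$ by $F(\theta_j)-e^{-|z-\theta_j|^2}F(z)$, a functional of smaller norm. A general symmetric statistic has no such zero. We show that integrating over all complex $z$ serves the same purpose.

**Result 1** (Informal version of Theorem 1). *Whatever the estimator, a competing system at distance $d$ multiplies the variance by essentially $(1-e^{-d^2})^{-1}$ or more. The parity statistic pays at most the same factor evaluated at twice the noise variance.*

### B. Main Results and Organization

1. *Product law.* Sec. II bounds $V_l$ from both sides for every configuration (Theorem 1).
2. *Product statistics suffice.* Sec. III-A shows that, in every direction, one statistic $\prod_jf(y_j)$ carries the Fisher information up to subexponential factors (Theorem 2).
3. *Exact exponent.* Sec. III-B determines the worst-case exponent for separated parameters (Theorem 3).

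Sec. IV evaluates the formulas in examples. All proofs are in the Appendix.

## II. Cramér–Rao Bound for Anonymized Observations

### A. Symmetric Statistics as Entire Functions

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $a'$ denote a transpose. We represent a complex-valued statistic $T$ by its mean, continued to complex parameters $w\in\mathbb C^L$. This is the Bargmann transform [11]. For $u\in\mathbb R^L$, put

$$m(w)=\int T(y)\prod_j\phi(y_j-w_j)\,dy,\qquad \|m\|_u^2=\sum_{\alpha}\frac{|\partial^\alpha m(u)|^2}{\alpha!}=\frac1{\pi^L}\int_{\mathbb C^L}|m(w)|^2e^{-|w-u|^2}dA(w).$$

For $L=1$ we write $f,F$ in place of $T,m$.

**Lemma 1.**

1. The map $T\mapsto m$ is unitary from the square-integrable statistics under parameter $u$ onto the entire functions with $\|m\|_u<\infty$. The statistic $T$ is symmetric if and only if $m$ is.
2. With $m$ ranging over symmetric entire functions, $e_l$ the $l$-th unit vector, and $a\in\mathbb R^L$,
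$$a'Ia=\max_m\frac{|a'\nabla m(\theta)|^2}{\|m\|_\theta^2},\qquad V_l=\min\{\|m\|_\theta^2:\nabla m(\theta)=e_l\}. \tag{4}$$
3. Let $L=1$, $z\in\mathbb C$ and $r=|z-u|$. With respect to $\|\cdot\|_u$, the functionals
$$F(z),\qquad F'(z),\qquad F(u)-e^{-r^2}F(z)$$
have squared norms $e^{r^2}$, $(1+r^2)e^{r^2}$ and $1-e^{-r^2}$, respectively.
4. If $F(z)=0$, then $\|F/(\cdot-z)\|_u\le\|F\|_u$.
5. If $\|F\|_u$ is finite for almost every real $u$, it is finite and continuous for all real $u$.

The third norm in Statement 3 is a complex form of the Chapman–Robbins bound [12].

### B. Main Result. Product Law

For an entire function $F\not\equiv0$ and a number $\gamma>0$, define

$$K_F(u)=\log\frac{\|F\|_u^2}{|F(u)|^2}\in[0,\infty],\qquad \Pi_l(\gamma)=\prod_{j\ne l}\frac1{1-e^{-\gamma d_j^2}} .$$

**Theorem 1.** *Consider (1) with any $L$ and any distinct parameters.*

1. *If $F(0)=0$ and $F'(0)\neq0$, then*
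$$V_l\le\frac{\|F\|_0^2}{|F'(0)|^2}\exp\sum_{j\ne l}K_F(d_j). \tag{5}$$
2. *The estimator of [1], with coefficients averaged over time, has asymptotic variance $\prod_{j\ne l}(1+d_j^{-2})$. This is the right side of (5) for $F(w)=w$.*
3. *For each $\varepsilon\in(0,1]$ there is $c_\varepsilon>0$, depending only on $\varepsilon$, such that*
$$c_\varepsilon\,\Pi_l(1+\varepsilon)\ \le\ V_l\ \le\ \frac\pi2\,\Pi_l(1/2). \tag{6}$$
4. *The lower bound in (6) is false if $1+\varepsilon$ is replaced by any $\gamma<1$.*

#### Discussion

1. For real $f$, the right side of (5) is the sandwich variance of the estimating equation $\sum_k\prod_jf(y_j(k)-x)=0$. The upper bound in (6) comes from the parity statistic.

2. Each factor of $\Pi_l(1)$ equals $1+1/\chi_j^2$, where $\chi_j^2=e^{d_j^2}-1$ is the chi-square divergence between the outputs of systems $l$ and $j$. The source [1] relates anonymity to the covariance of one algorithm through an ordering. Here the relation is quantitative and applies to all regular estimators.

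3. If the parameters are at least $\Delta$ apart, Statement 2 and Euler's product for $\sinh$ bound the variance of the estimator in [1] by $(\Delta\sinh(\pi/\Delta)/\pi)^2$, for every $L$. So high polynomial degree is not in itself harmful. The weakness is that distant systems contribute factors $1+d^{-2}$, which approach 1 slowly.

## III. Exact Exponent for Separated Parameters

### A. Product Statistics Suffice

Restricting (4) to statistics $\prod_jf(y_j)$ gives

$$I_\times(a)=\sup_F\frac{\big|\sum_ja_jF'(\theta_j)\prod_{i\ne j}F(\theta_i)\big|^2}{\prod_j\|F\|_{\theta_j}^2},$$

where $F\not\equiv0$ is entire and all the norms are finite.

**Theorem 2.** *Fix $R$. There are sequences $\delta_L\to0$ and $\lambda_L\to\infty$ such that, for all large $L$, all $\theta\in[-R,R]^L$ and all $a\in\mathbb R^L$,*

$$I_\times(a)\le a'Ia\le e^{\delta_LL}I_\times(a)+e^{-\lambda_LL}|a|^2 .$$

Thus, on the exponential scale, an optimization over functions of $L$ variables reduces to one over functions of a single variable.

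### B. Main Result. The Exponent

Let $V^*(\Delta,R)$ be the supremum of $V_l$ over all $L$, all $l$, and all configurations in $[-R,R]$ with gaps at least $\Delta$. Define

$$\kappa=\inf\Big\{\int_{\mathbb R}K_F(u)\,du+2\pi|\eta|\ :\ F\not\equiv0\text{ entire},\ \eta\in\mathbb R,\ F(i\eta)=0\Big\}. \tag{7}$$

**Theorem 3.**

1. *For every $R$, $\ \limsup_{\Delta\to0}\Delta\log V^*(\Delta,R)\le\kappa$.*
2. *For the equally spaced parameters $\theta_j=j\Delta$, $|j|\le R/\Delta$, the middle parameter satisfies*
$$\liminf_{R\to\infty}\ \liminf_{\Delta\to0}\ \Delta\log V_0\ge\kappa .$$
3. *With $\zeta$ the Riemann zeta function, $4.63<\sqrt\pi\,\zeta(3/2)\le\kappa<5.2$. In the limit of Statement 2, the estimator of [1] has exponent $2\pi$.*

#### Discussion

1. Statements 1 and 2 give the exact exponent, and show that equal spacing is asymptotically least favorable.

2. Resolving spacing $\Delta$ involves the frequency $\pi/\Delta$, which Gaussian noise attenuates by $e^{-\pi^2/(2\Delta^2)}$. Ordinary deconvolution therefore suggests a loss of $e^{\pi^2/\Delta^2}$. The true exponent is only linear in $1/\Delta$, because each set contains exactly one output from each system.

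3. In (7), the integral is the variance added by the competing systems. The second term is the cost of extrapolating from a complex zero to the real axis.

4. The bound $\kappa<5.2$ comes from the soft limiter $f=2\Phi-1$.

## IV. Numerical Examples

The values below are evaluations of the formulas in Theorem 1, not simulations.

*Example 1: Equally spaced parameters.* For the middle parameter, as $L\to\infty$:

| $\Delta$ | Estimator of [1] | Parity statistic, from (5) | $\Pi_l(1)$, without the constant |
|---|---|---|---|
| $1$ | $13.5$ | $8.8$ | $2.6$ |
| $1/2$ | $1.8\times10^3$ | $7.7\times10^2$ | $67$ |
| $1/4$ | $1.3\times10^8$ | $2.3\times10^7$ | $1.8\times10^5$ |

*Example 2: A distant group.* Place 100 systems close to $\theta_l+3$. The estimator of [1] loses a factor $(10/9)^{100}\approx3.8\times10^4$. The parity statistic loses only $\frac\pi2(2\Phi(3)-1)^{-200}\approx2.7$.

## V. Conclusions

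The loss due to anonymization is multiplicative over the competing systems (Theorem 1). Symmetric products of nonlinearly mapped observations capture the available information on the exponential scale (Theorem 2), and this yields the exact worst-case exponent (Theorem 3).

We do not know a closed form for $\kappa$, or whether (7) can be restricted to $\eta=0$. It also remains to close the 3 dB gap in (6) and to treat vector parameters.

## Appendix: Proofs of Theorems

### A. Proof of Lemma 1

**Statement 1.** The ratio $\prod_j\phi(y_j-w_j)/\phi(y_j-u_j)$ equals $\sum_\alpha(w-u)^\alpha H_\alpha(y-u)/\alpha!$. The Hermite polynomials $H_\alpha$ form an orthogonal basis with squared norms $\alpha!$, which gives unitarity. Up to a nonvanishing symmetric factor, $m$ is the Laplace transform of $T\prod_j\phi(y_j)$. So $m$ determines $T$ independently of $u$, and the transform commutes with permutations.

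**Statement 2.** The labeled score is $y-\theta$. The anonymized score is its conditional mean given the set, that is, its orthogonal projection onto symmetric statistics. Since $\mathbb E[T(y-\theta)]=\nabla m(\theta)$, both formulas are Hilbert space projection formulas. The matrix $I$ is invertible because the gradient of $\prod_j(w_j-\theta_l)$ at $\theta$ is a nonzero multiple of $e_l$.

**Statement 3.** Expand $F$ about $u$ and apply Cauchy–Schwarz. For example, the third squared norm is $(1-e^{-r^2})^2+e^{-2r^2}(e^{r^2}-1)=1-e^{-r^2}$.

**Statement 4.** Take $u=0$. The isometry $F(w)\mapsto F(w+z)e^{-\bar zw-|z|^2/2}$ reduces the claim to $z=0$. There $\|wH\|_0\ge\|H\|_0$ is immediate from the series.

**Statement 5.** The integral formula shows that $e^{u^2}\|F\|_u^2$ is the Laplace transform of a positive measure. ∎

### B. Proof of Theorem 1

**Statement 1.** We may assume the right side of (5) is finite. In (4), take
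$$m(w)=\frac{\prod_jF(w_j-\theta_l)}{F'(0)\prod_{j\ne l}F(d_j)} .$$

**Statement 2.** The polynomial $\prod_j(y_j-x)$ has mean $\prod_j(\theta_j-x)$. At $x=\theta_l$, the mean has derivative $-\prod_{j\ne l}d_j$ and the variance is $\prod_{j\ne l}(1+d_j^2)$. Apply the delta method to this simple root.

**Statement 3, upper bound.** Owen's formula [15] states that, for standard jointly normal $X_1,X_2$ with correlation $\cos2\beta$,

$$\mathbb E[\operatorname{sgn}(h-X_1)\operatorname{sgn}(h-X_2)]=1-\frac4\pi\int_0^\beta e^{-h^2/(2\cos^2t)}dt. \tag{8}$$

For $f=\operatorname{sgn}$ we have $F=2\Phi-1$, $\|F\|_u=1$ and $F'(0)^2=2/\pi$. Taking $\beta=\pi/4$ gives $F(u)^2\ge1-e^{-u^2/2}$. Now apply (5).

**Statement 3, lower bound.** Write $d_*=\max_j|d_j|$. We first prove that, for an absolute constant $c>0$,

$$V_l\ge\frac{c\,\Pi_l(1)}{L^4(1+d_*)^2}. \tag{9}$$

Translate so that $\theta_l=0$. Let $m$ be symmetric with $\nabla m(\theta)=e_l$, and write $\|m\|=\|m\|_\theta<\infty$.

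*Step 1: An auxiliary function.* For $z\in\mathbb C$, put $r_j=|z-\theta_j|$ and $c_j=e^{-r_j^2}$. For nonempty $S\subseteq[L]$, let $w^S$ have coordinates $z$ on $S$ and $\theta_j$ off $S$. By symmetry, $g_S(z)=(\partial_jm)(w^S)$ is the same for all $j\in S$, and it is entire in $z$. With $c_S=\prod_{j\in S}c_j$, define

$$\Omega(z)=\sum_{S\ne\emptyset}(-1)^{|S|-1}c_S\,g_S(z).$$

By Lemma 1(3), $|c_Sg_S|\le\|m\|(1+r_j^2)^{1/2}\prod_{i\in S}e^{-r_i^2/2}$ for $j\in S$. So $\Omega$ has Gaussian decay.

Fix $k$ and pair $S$ with $S\cup\{k\}$:

$$\Omega=c_kg_{\{k\}}+\sum_{\emptyset\ne S\not\ni k}(-1)^{|S|-1}c_S\,(g_S-c_kg_{S\cup\{k\}}).$$

At $z=\theta_k$ we have $g_S=g_{S\cup\{k\}}$ and $g_{\{k\}}=\delta_{kl}$. Also $1-c_k$ is $z-\theta_k$ times a smooth function. Hence $\Omega-\delta_{kl}$ is $z-\theta_k$ times a smooth function. Therefore

$$U(z)=\frac{\Omega(z)}{\prod_{j\ne l}(z-\theta_j)}$$

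is smooth on $\mathbb C$, with $|U(0)|=\prod_{j\ne l}|d_j|^{-1}$.

*Step 2: Its $\bar\partial$ derivative factorizes.* Since $\bar\partial c_j=-(z-\theta_j)c_j$,

$$\bar\partial\Omega=-\sum_j(z-\theta_j)c_j\sum_{S\ni j}(-1)^{|S|-1}c_{S\setminus\{j\}}\,(\partial_jm)(w^S).$$

The inner sum applies a tensor product of functionals to $m$. The factor in coordinate $j$ is $F\mapsto F'(z)$, and the factor in each coordinate $i\ne j$ is $F\mapsto F(\theta_i)-c_iF(z)$. Norms multiply under tensor products, so Lemma 1(3) gives

$$|\bar\partial\Omega|\le\|m\|\sum_jr_j(1+r_j^2)^{1/2}e^{-r_j^2/2}\prod_{i\ne j}(1-c_i)^{1/2}.$$

Put $\chi(t)=\log\frac{t}{1-e^{-t}}$, with $\chi(0)=0$, and $W(z)=\sum_i\chi(r_i^2)$. Since $e^{\chi(t)}\le1+t$,

$$|\bar\partial U|\,e^{W/2}\le\|m\|\,r_l\sum_j(1+r_j^2)e^{-r_j^2/2}. \tag{10}$$

Because $r_l\le r_j+d_*$, both the supremum and the $L^2(\mathbb C)$ norm of the right side are at most $CL(1+d_*)\|m\|$. Moreover, $|U(0)|^2e^{W(0)}=\Pi_l(1)$.

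*Step 3: Recovering $U(0)$.* We have $t\chi'(t)=1-t/(e^t-1)$, whose derivative is positive on $[0,\infty)$. Hence
$$\partial\bar\partial W=\sum_i(t\chi')'(r_i^2)$$
is positive everywhere. The term $i=l$ bounds it below by an absolute constant on $|z|\le1$. Also $0<\chi'(t)\le\min(1/2,1/t)$, so $|\nabla W|\le2L$.

We use the Carleman inequality underlying Hörmander's $\bar\partial$ estimates [13]:

$$\int|U|^2(\partial\bar\partial W)\,e^W dA\le\int|\bar\partial U|^2e^WdA .$$

To verify it, let $B=\bar\partial-\frac12\bar\partial W$. Then $B^*B-BB^*=\partial\bar\partial W$, and $B(Ue^{W/2})=e^{W/2}\bar\partial U$. This proves the inequality for compactly supported $U$. A cutoff extends it to our $U$, since $e^W$ grows only polynomially.

On the disc $D=\{|z|\le1/L\}$ we have $|W-W(0)|\le2$. The Cauchy–Pompeiu formula, averaged over radii in $[1/(2L),1/L]$, gives

$$|U(0)|\le CL\,\|U\|_{L^2(D)}+\frac2L\sup_D|\bar\partial U| .$$

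Multiply by $e^{W(0)/2}$ and apply the Carleman inequality and (10). This yields $\Pi_l(1)^{1/2}\le CL^2(1+d_*)\|m\|$, and (9) follows from (4).

*Step 4: Removing the dependence on $L$.* Deleting systems other than $l$ cannot increase $V_l$. Indeed, freezing the corresponding coordinates of $m$ at their true values does not increase its norm.

Sort the numbers $e^{-d_j^2}$, $j\ne l$, as $x_1\ge x_2\ge\cdots$, and put $\beta=(1+\varepsilon/2)^{-1}$. Let $N$ be the largest index with $x_N\ge(N+1)^{-\beta}$, or $N=0$ if there is none. Keep system $l$ and these $N$ neighbors. Their squared distances from $\theta_l$ are at most $\log(N+1)$.

Concavity of $x^\varepsilon$ gives $1-x^{1+\varepsilon}\ge(1-x)(1+\varepsilon x)$ on $[0,1]$. So (9) implies

$$V_l\ge c\,(N+1)^{-5}\big(1+\varepsilon(N+1)^{-\beta}\big)^N\prod_{i\le N}(1-x_i^{1+\varepsilon})^{-1}.$$

The prefactor has a positive infimum over $N$, because $\beta<1$. The omitted factors satisfy

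$$\prod_{i>N}(1-x_i^{1+\varepsilon})^{-1}\le\prod_{i\ge2}(1-i^{-\beta(1+\varepsilon)})^{-1}<\infty,$$

because $\beta(1+\varepsilon)>1$. This proves (6).

**Statement 4.** Fix $d>0$ and take $F(w)=1-e^{-dw}$. Then $F(d)=\|F\|_d^2=1-e^{-d^2}$. As all the other parameters approach $\theta_l+d$, the bound (5) tends to

$$\frac{e^{d^2}-1}{d^2}\,(1-e^{-d^2})^{-(L-1)} .$$

For $\gamma<1$, its ratio to $(1-e^{-\gamma d^2})^{-(L-1)}$ tends to zero as $L\to\infty$. ∎

### C. Proof of Theorem 2

The first inequality follows from (4). In proving the second, all asymptotic notation refers to $L\to\infty$ and depends only on $R$.

Let $p_j=\phi(\cdot-\theta_j)$. Listing the observed set in uniformly random order gives the density $p(y)=\operatorname{per}[p_j(y_i)]/L!$. With $q=a'\nabla_\theta p$, we have $a'Ia=\int q^2/p$.

*Step 1: Large outputs.* Let $M=L^{2/3}$ and $\mathcal B=\{\max_i|y_i|>M\}$. The ratio $q/p$ is a conditional mean of $a'v$. Jensen's inequality and Cauchy–Schwarz give

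$$\int_{\mathcal B}\frac{q^2}p\le\sqrt3\,|a|^2\,\mathbb P(\mathcal B)^{1/2}\le|a|^2e^{-L^{4/3}/5}.$$

*Step 2: Replacing the permanent by a product.* We use the scaling method of [14]. For $b\in(0,\infty)^L$, put $\bar p_b=L^{-1}\sum_jb_jp_j$.

Fix $y\notin\mathcal B$. By Sinkhorn's theorem [16], there are positive $\alpha_i,b_j$ for which $[\alpha_ib_jp_j(y_i)]$ is doubly stochastic. The row sums give $\alpha_i^{-1}=L\bar p_b(y_i)$. Every doubly stochastic matrix has permanent at least $L!/L^L$ [17], so

$$p(y)\ge\frac{\prod_i\bar p_b(y_i)}{\prod_jb_j}. \tag{11}$$

The column sums give $\log b_j=h(\theta_j)$, where $h(u)=-\log\sum_i\alpha_i\phi(y_i-u)$. This function is $(M+R)$-Lipschitz on $[-R,R]$. The right side of (11) is unchanged by rescaling $b$, so we may normalize $h(-R)=0$.

Such Lipschitz functions have a uniform $\delta$-net of size $e^{O(M/\delta)}$. Replacing $h$ by a net point changes the right side of (11) by a factor of at most $e^{2\delta L}$. Taking $\delta=L^{-1/6}$ and summing over the net gives

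$$\int_{\mathcal B^c}\frac{q^2}{p}\le e^{O(L^{5/6})}\sup_b\ \Big(\prod_jb_j\Big)\int\frac{q^2}{\prod_i\bar p_b(y_i)} . \tag{12}$$

*Step 3: A symmetric tensor.* Fix $b$ and let $\mathcal H=L^2(\bar p_b\,dy)$, with complex scalars. Put

$$u_j=\frac{\sqrt{b_j}\,p_j}{\bar p_b},\qquad \dot u_j=\frac{\sqrt{b_j}\,\partial_{\theta_j}p_j}{\bar p_b},\qquad \xi=\operatorname{Sym}\sum_ja_j\,u_1\otimes\cdots\otimes\dot u_j\otimes\cdots\otimes u_L,$$

where Sym averages over permutations. The quantity inside the supremum in (12) is $\|\xi\|^2$.

For a unit vector $f\in\mathcal H$ we have $L^{-1}\sum_jb_j\|F\|^2_{\theta_j}=1$. The arithmetic–geometric mean inequality therefore gives

$$|\langle f^{\otimes L},\xi\rangle|^2\le I_\times(a)\prod_jb_j\|F\|_{\theta_j}^2\le I_\times(a).$$

Let $\mathsf P$ be the orthogonal projection onto a $\nu$-dimensional subspace of $\mathcal H$. For $f$ uniform on its unit sphere, $\binom{L+\nu-1}{L}\mathbb E|\langle f^{\otimes L},\xi\rangle|^2=\|\mathsf P^{\otimes L}\xi\|^2$; see [18]. Hence

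$$\|\mathsf P^{\otimes L}\xi\|^2\le\binom{L+\nu-1}{L}I_\times(a). \tag{13}$$

*Step 4: A small subspace suffices.* Take $\nu=\lceil L/\sqrt{\log L}\,\rceil$, so that the binomial coefficient is $e^{o(L)}$. Use the span of $\phi^{(k)}/\bar p_b$, $0\le k<\nu$.

Since $\bar p_b\ge b_jp_j/L$, the entire $\mathcal H$-valued function $w\mapsto\sqrt{b_j}\,\phi(\cdot-w)/\bar p_b$ has norm at most $\sqrt L\,e^{|w-\theta_j|^2/2}$. Its Taylor polynomial of degree $\nu-1$ at 0 takes values in the subspace. By Cauchy's estimates on $|w|=\sqrt\nu$, both $u_j$ and $\dot u_j$ lie within

$$\sqrt L\,e^{-\frac12\nu\log\nu+O(\nu)}\le e^{-\frac13L\sqrt{\log L}}$$

of the subspace.

We also have $\|\dot u_j\|^2\le L$ and

$$\sum_j\|u_j\|^2\le L\int\max_jp_j\le L(1+R).$$

So any product of $L-1$ or $L-2$ distinct factors $\|u_j\|$ is $e^{O(L)}$, by the arithmetic–geometric mean inequality. Replacing the tensor factors by their projections one at a time gives

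$$\|\xi-\mathsf P^{\otimes L}\xi\|\le|a|\,e^{-\frac14L\sqrt{\log L}} .$$

Together with Step 1, (12) and (13), this proves the theorem. ∎

### D. Proof of Theorem 3

**Statement 1.** Fix $R,\varepsilon>0$, and an admissible pair $(F,\eta)$ in (7) with $J=\int K_F<\infty$. Replacing $F(w)$ by $\overline{F(\bar w)}$ if necessary, assume $\eta\ge0$. Choose $X>R$ with $3R\log(1+(X-R)^{-2})\le\varepsilon$, and put $\mathcal J=[-R-X,R+X]$.

*Step 1: Removing real zeros.* For each real zero $x\in\mathcal J$, counted with multiplicity, multiply $F$ by $1-i\delta/(w-x)$. This moves the zero to $x+i\delta$ and does not decrease $|F|$ on the real line. By Lemma 1(4), it increases $\|F\|_u$ by a factor of at most $1+\delta$.

Take $\delta$ small. The new $F$ has a zero $i\eta_1$ with $0<\eta_1\le\eta+\varepsilon$, and $\int_{\mathcal J}K_F\le J+\varepsilon$. By Lemma 1(5), $K_F$ is continuous on $\mathcal J$. It is also nonnegative. Thus, for small $\Delta$, every configuration in $[-R,R]$ with gaps at least $\Delta$ satisfies

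$$\sum_jK_F(\theta_j-x)\le\frac{J+2\varepsilon}{\Delta}\qquad(|x|\le X). \tag{14}$$

*Step 2: Estimating a rational function.* Let $H$ be entire, with $H(z)=0$ and $H(\theta_j)\ne0$ for all $j$. The function

$$m(w)=\prod_j\frac{H(w_j)}{H(\theta_j)}\ \sum_i\Big(\frac1{w_i-z}-\frac1{\theta_i-z}\Big)$$

is symmetric and entire, and $\partial_im(\theta)=-(\theta_i-z)^{-2}$. Bound the norm of each summand using Lemma 1(4). Then (4) shows that $\ell(z)=\sum_ja_j(z-\theta_j)^{-2}$ satisfies

$$|\ell(z)|^2\le L^2\Big(1+\max_j\frac1{|z-\theta_j|}\Big)^2\exp\Big(\sum_jK_H(\theta_j)\Big)\,a'Ia . \tag{15}$$

Let $\Gamma$ be the rectangle with vertices $\pm X\pm i\eta_1$. We apply (15) on each side.

- On the top side, take $H=F(\cdot-\operatorname{Re}z)$ and use (14).
- The bottom side follows by conjugation, since $a$ is real.
- On the vertical sides, take $H(w)=w-z$. Then $\sum_jK_H(\theta_j)\le\varepsilon/\Delta$, because $L\le3R/\Delta$.

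Hence, with $C$ independent of $\Delta$ and the configuration,

$$\max_\Gamma|\ell|^2\le CL^2e^{(J+2\varepsilon)/\Delta}\,a'Ia .$$

*Step 3: Recovering $a$.* By the residue theorem,

$$\hat a(\omega):=\sum_ja_je^{i\omega\theta_j}=\frac1{2\pi i}\oint_\Gamma\ell(z)\,\frac{e^{i\omega z}-1}{i\omega}\,dz .$$

Thus $|\hat a(\omega)|\le Ce^{|\omega|\eta_1}\max_\Gamma|\ell|$.

For points with gaps at least $\Delta$ and $\omega_0=(1+\varepsilon)\pi/\Delta$, Ingham's inequality [19] states that
$$|a|^2\le\frac{C_\varepsilon}{\omega_0}\int_{-\omega_0}^{\omega_0}|\hat a(\omega)|^2d\omega .$$
Therefore

$$|a|^2\le CL^2\exp\Big\{\frac{J+2\varepsilon+2\pi(1+\varepsilon)\eta_1}{\Delta}\Big\}\,a'Ia .$$

This bounds the largest eigenvalue of $I^{-1}$, and hence every $V_l$. Let $\Delta\to0$, then $\varepsilon\to0$, and take the infimum over $(F,\eta)$.

**Statement 2.** We use the following compactness property twice.

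**Lemma 2.** *Suppose $F_n$ are entire, $u_n$ is a bounded real sequence, and $K_{F_n}(u_n)\le C$. After rescaling, a subsequence converges locally uniformly to some $F\not\equiv0$. Along it, $\liminf K_{F_n}(t_n)\ge K_F(u)$ whenever $t_n\to u$ and $F(u)\neq0$.*

*Proof.* Rescale so that $F_n(u_n)=1$. Lemma 1(3) gives $|F_n(w)|^2\le e^{C+|w-u_n|^2}$, so Montel's theorem applies. The last claim is Fatou's lemma for the series defining $\|F_n\|_{t_n}^2$. ∎

Let $R\ge1$, $N=\lfloor R/\Delta\rfloor$ and $L=2N+1$. Put

$$G(w)=\prod_{|j|\le N}(w-\theta_j),\qquad a_j=\frac{G'(0)}{G'(\theta_j)}=(-1)^j\frac{\binom{2N}{N+j}}{\binom{2N}{N}} .$$

Then $a_0=1$ and $|a_j|\le1$. Cauchy–Schwarz gives $V_0\ge1/a'Ia$. By Theorem 2,

$$\liminf_{\Delta\to0}\Delta\log V_0\ge\kappa_R:=\liminf_{\Delta\to0}\big(-\Delta\log I_\times(a)\big).$$

Suppose, for a contradiction, that $\kappa_R\le\kappa'<\kappa$ for arbitrarily large $R$. The choice $F(w)=w$ shows that $\kappa\le2\pi<7$.

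*Step 1: Fixed $R$.* Take $\Delta_n\to0$ attaining $\kappa_R$, and $F_n$ attaining at least half of $I_\times(a)$. By adding small constants, we may ensure that $F_n(\theta_j)\ne0$. For large $n$,

$$e^{-7/\Delta_n}\le I_\times(a)\le2\Big|\sum_ja_j\frac{F_n'(\theta_j)}{F_n(\theta_j)}\Big|^2\exp\Big(-\sum_jK_{F_n}(\theta_j)\Big). \tag{16}$$

Since $|F_n'/F_n|^2\le e^{K_{F_n}}$, the right side is at most $2L^2\exp\{-(L-1)\min_jK_{F_n}(\theta_j)\}$. So $\min_jK_{F_n}(\theta_j)$ is bounded, and Lemma 2 supplies a limit $F$.

Choose a circle $|z|=\rho>100R$ on which $F$ has no zeros. Counting zeros with multiplicity,

$$\sum_ja_j\frac{F_n'(\theta_j)}{F_n(\theta_j)}=\frac1{2\pi i}\oint_{|z|=\rho}\frac{G'(0)F_n'(z)}{G(z)F_n(z)}\,dz-\sum_{\substack{F_n(z)=0\\|z|<\rho}}\frac{G'(0)}{G(z)} .$$

The integral is $O(99^{-L})$, which is negligible in (16). The number of zeros is bounded, by Hurwitz's theorem. Thus some zero $z_n$ of $F_n$ in the disc satisfies

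$$I_\times(a)\le C\,G'(0)^2\exp\Big(-\sum_j\big[K_{F_n}(\theta_j)+\log|\theta_j-z_n|^2\big]\Big).$$

Each bracket is nonnegative, because Lemma 1(4) gives $|F_n(u)|\le|u-z_n|\,\|F_n\|_u$.

Pass to a subsequence with $z_n\to z$, so that $F(z)=0$. Regard $\Delta_n$ times the sum as the integral of a step function, and apply Fatou's lemma and Lemma 2. Since $\Delta_n\log G'(0)^2\to\int_{-R}^R\log u^2\,du$, we obtain

$$\int_{-R}^R\Big[K_F(u)+\log\Big|1-\frac zu\Big|^2\Big]du\le\kappa'. \tag{17}$$

*Step 2: Letting $R\to\infty$.* Write $z=x+i\eta$, and split the logarithm in (17) as

$$\log\Big(1+\frac{\eta^2}{(u-x)^2}\Big)+\log\Big(1-\frac xu\Big)^2 .$$

The second term integrates to $R\,g(x/R)$, where $g(0)=0$ and $g'(t)=2\log\big|\frac{1+t}{1-t}\big|$. Thus $g$ is nonnegative and strictly increasing in $|t|$. For large $R$, (17) forces $|x|\le R/2$.

After translating by $x$, we have functions $F_R$ with $F_R(i\eta_R)=0$ and

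$$\int_{-R/2}^{R/2}\big[K_{F_R}(u)+\log(1+\eta_R^2/u^2)\big]du\le\kappa' .$$

This bounds $\eta_R$, and gives a point of $[-1,1]$ at which $K_{F_R}\le4$. Lemma 2 and Fatou's lemma now produce $F\not\equiv0$ and $\eta$ with $F(i\eta)=0$ and $\int K_F+2\pi|\eta|\le\kappa'$. Here we used $\int_{\mathbb R}\log(1+\eta^2/u^2)\,du=2\pi|\eta|$. This contradicts (7).

**Statement 3.** For $0<x\le1$ and $c>0$, expanding the logarithm gives

$$-\int_{\mathbb R}\log(1-xe^{-ch^2/2})\,dh=\sqrt{2\pi/c}\,\sum_{k\ge1}\frac{x^k}{k^{3/2}} . \tag{18}$$

Apply the lower bound in (6) to equally spaced parameters. Statement 1 then gives
$$\kappa\ge-\int_{-R}^R\log(1-e^{-(1+\varepsilon)u^2})\,du .$$
Letting $R\to\infty$ and $\varepsilon\to0$ yields $\kappa\ge\sqrt\pi\,\zeta(3/2)$. Similarly, Theorem 1(2) shows that the exponent of the estimator in [1] is $\int_{\mathbb R}\log(1+u^{-2})\,du=2\pi$.

For the upper bound, take $f=2\Phi-1$, so that $F(u)=2\Phi(u/\sqrt2)-1$. With $h=u/\sqrt2$, the quantities $F(u)^2$ and $\|F\|_u^2$ equal (8) at $\beta=\pi/4$ and $\beta=\pi/6$, respectively. Let $\Psi(\beta)$ be the integral over $h$ of minus the logarithm of (8). Then

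$$\kappa\le\sqrt2\,[\Psi(\pi/4)-\Psi(\pi/6)].$$

Jensen's inequality for $-\log(1-x)$, together with (18), gives

$$\Psi(\pi/4)\le\frac4\pi\int_0^{\pi/4}\sqrt{2\pi}\,\zeta(3/2)\cos t\,dt=\frac{4\,\zeta(3/2)}{\sqrt\pi}<5.896 .$$

The mean of $\cos^{-2}t$ on $[0,\pi/6]$ is $2\sqrt3/\pi$. Jensen's inequality for the exponential therefore gives

$$\Psi(\pi/6)\ge\frac{\pi}{3^{1/4}}\sum_{k\ge1}\frac{(2/3)^k}{k^{3/2}}>2.22 .$$

Hence $\kappa<\sqrt2\,(5.896-2.22)<5.2$. ∎
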